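# How Many Gradients Does Improper Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An improper reinforcement learner holds $M$ base controllers for an unknown $\gamma$-discounted MDP, and seeks the best distribution from which to draw one of them at each step. We determine how many calls to an exact oracle are needed to find a globally $\epsilon$-optimal mixture. For fixed $M$ and $\epsilon\to0$, the deterministic minimax number of calls is
$$\frac{1+o(1)}{q\,(M-1)!}\left(\frac{\log(1/\epsilon)}{\operatorname{arcosh}(1/\gamma)}\right)^{M-1},$$
where $q=1$, $M-1$ or $M$ according to whether the oracle returns values, gradients or both. The bound needs no structural assumption on the MDP and does not involve the number of states. A non-adaptive algorithm attains it, and randomization saves at most a constant factor. The results extend to state-dependent mixtures and to memoryless policies in POMDPs.

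## 1. Introduction

Zaki, Mohan, Gopalan and Mannor (2022) combine given controllers by running softmax policy gradient (PG) on their mixing probabilities. Given an exact gradient oracle, they bound the suboptimality by $O(1/(c_t^2t))$, where $c_t$ depends on the iterates. Their proof assumes, in the appendix, that the best mixture has nonnegative advantage over every other mixture at every state. We ask what the same oracle can achieve on an arbitrary instance: **how many calls does the best algorithm need to find the best mixture?**

**Overview of the approach.** Let $H=1/(1-\gamma)$. Truncating the return approximates the value by a polynomial of degree about $H\log(1/\epsilon)$ in the mixing probabilities. We show that degree about $\sqrt{H/2}\,\log(1/\epsilon)$ suffices. Conversely, every polynomial of slightly smaller degree and of size about $\epsilon$ is, up to an additive constant, a value function. The query complexity turns out to be the number of coefficients of such a polynomial, divided by the number of independent scalars in one reply.

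**Contributions.**

- We characterize the value functions of mixtures by matching approximation and realization bounds (Theorem 4.1).
- We show that any space $U$ of polynomials of degree $n$ in $d$ variables can be recovered, with condition number polynomial in $n$, from values and gradients at $\dim U/(d+1)+\delta n^d$ points (Theorem 4.2).
- We find the deterministic query complexity with its leading constant, and the randomized complexity up to a constant factor (Theorems 4.3 and 5.1).
- We show that deterministic algorithms need $\Omega(H^{(M-1)/2})$ calls even when $\epsilon$ is a fixed fraction of $H$ (Proposition 5.3). So none has an unconditional guarantee polynomial in $M$, $H$ and $1/\epsilon$.

**Related work (brief).**

**Mixtures and memoryless policies.** Planning over these classes is NP-hard (Vlassis et al., 2012; Banijamali et al., 2019). Müller and Montúfar (2022) describe the return as a rational function whose degree depends on the number of states. Anderson and Montúfar (2026) describe the feasible value vectors of a given POMDP. The $k$-step gradients of DeWeese and Qu (2026) compete with the best deterministic policy in a class. The oracle lower bounds of Paczolay et al. (2026) concern stationary points and stochastic gradients. We know of no earlier matching bounds for global optimization with exact oracles in this setting.

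**Polynomial approximation.** Square-root savings in degree are classical (Newman and Rivlin, 1976). For fixed $\gamma$, the exponential rate in Theorem 4.1(a) can also be derived from the Bernstein–Walsh theorem of Siciak (1962) and the extremal function of the simplex (Baran, 1992). Sharp width asymptotics for holomorphic functions are due to Zakharyuta and Nivoche; see Bandtlow and Nivoche (2019). Those results concern a fixed domain and arbitrary linear measurements. Our problem also requires uniformity in $\gamma$, realization by MDPs, and measurements that come as whole gradients.

**Gradient sampling.** Alexander and Hirschowitz (1995) show that values and gradients at generic points impose the expected number of conditions on polynomials, apart from a short list of exceptions. Their theorem gives no stability estimate. Stable gradient-augmented recovery is studied by Adcock and Sui (2017) and Adcock et al. (2023), whose sample bounds carry logarithmic factors.

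## 2. Motivating Examples

Consider two queues, where controller $K_i$ always serves queue $i$. Let $p$ be the probability of drawing $K_1$.

### 2.1 A trap for local search

Pay reward $1$ at time $6$ if queue 1 was served $0$, $3$ or $6$ times in the first six slots. Writing $p=\frac12+x$,
$$V=\gamma^6\big(p^6+(1-p)^6+20p^3(1-p)^3\big)=\gamma^6\big(\tfrac{11}{32}-\tfrac{15}{8}x^2+O(x^4)\big).$$
The uniform mixture is a strict local maximum, while either base controller earns $\gamma^6$. Softmax PG started at the uniform mixture never moves, although $c_t=1/2$ throughout. An unconditional guarantee therefore calls for a global method.

### 2.2 Fair service

Pay reward $1$ whenever both queues have been served equally often. (This illustration uses countably many states.) With $y=2p-1$,
$$V=\sum_{j\ge0}\binom{2j}{j}\big(\gamma^2p(1-p)\big)^j=(1-\gamma^2+\gamma^2y^2)^{-1/2}.$$
The singularities lie at $y=\pm i\sinh u$, where $u=\operatorname{arcosh}(1/\gamma)$. By Bernstein's theorem, the best approximations of degree $n$ converge at the exponential rate $e^{-un}$. Truncating the return guarantees only the rate $\gamma^n$. At $\gamma=0.99$ these rates are about $e^{-0.142n}$ and $e^{-0.010n}$. Theorem 4.1 shows that $e^{-un}$ is achievable in every finite MDP.

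## 3. Problem Statement and Notation

An *instance* consists of:

- a finite MDP with rewards in $[0,1]$, initial distribution $\rho$ and discount factor $\gamma\in[1/2,1)$;
- stationary controllers $K_1,\dots,K_M$, with $M\ge2$;
- a map assigning each state one of $\kappa$ *contexts*.

A *mixture* is a point $\pi=(\pi^1,\dots,\pi^\kappa)$ of $\Pi=\Delta^\kappa$, where $\Delta$ is the probability simplex on $[M]$. In a state with context $i$, it draws $m\sim\pi^i$ afresh and follows $K_m$ for one step. Its value is $V(\pi)=\mathbb E^\pi_\rho\sum_{t\geq 0}\gamma^tr(s_t,a_t)$.

The setting of Zaki et al. is $\kappa=1$. Memoryless POMDP policies are obtained by including the observation in the state, using it as the context, and letting $K_m$ play action $m$.

Put
$$d=\kappa(M-1),\qquad u=\operatorname{arcosh}(1/\gamma),\qquad L=\log(1/\epsilon),\qquad \Lambda=\frac{(L/u)^d}{d!}.$$
We have $H\ge2$ and
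$$H^{-1/2}\le\sqrt{1-\gamma^2}=\tanh u\le u<2. \tag{1}$$
Also $u\sim\sqrt{2/H}$ as $\gamma\to1$.

**Coordinates.** Let $I=[0,1]^d$. Define $\sigma:I\to\Pi$ by applying, in each context, the stick-breaking map
$$(x_1,\dots,x_{M-1})\mapsto\Big(x_1,\ (1-x_1)x_2,\ \dots,\ \prod_l(1-x_l)\Big).$$
It is onto, and it is a diffeomorphism between the interiors.

Let $\mathcal P_n$ be the polynomials of total degree at most $n$ on $\Pi$, so that $\dim\mathcal P_n=\binom{n+d}{d}$. Let $\mathcal Q_n$ be the polynomials on $I$ of degree at most $n$ in each variable. Then $\mathcal P_n\circ\sigma\subset\mathcal Q_n$. All $L^2$ norms use uniform probability measures.

**Oracles.** The learner submits softmax parameters $\theta$ and receives $V(\pi_\theta)$, $\nabla_\theta V(\pi_\theta)$, or both. Softmax is a submersion onto the interior of $\Pi$. So a query is equivalent to choosing an interior point $x\in I$ and receiving $D(V\circ\sigma)(x)\in\mathbb R^q$, as follows.

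| Oracle | $Df$ | $q$ |
|---|---|---|
| value | $f$ | $1$ |
| gradient | $\nabla f$ | $d$ |
| joint | $(f,\nabla f)$ | $d+1$ |

The learner knows $M,\kappa,\gamma,\epsilon$ and sees the instance only through the oracle. It must return $\hat\pi\in\Pi$ with $V(\hat\pi)\ge\max_\Pi V-\epsilon$.

Let $N^{\rm det}(\epsilon)$ be the least worst-case number of calls with which a deterministic adaptive algorithm succeeds on every instance. Define $N^{\rm ran}(\epsilon)$ likewise for randomized algorithms that succeed with probability at least $2/3$.

Every result below holds for each of the three oracles. Constants $C$ may change from line to line. They depend only on $M$, $\kappa$ and, where it appears, $\delta$.

## 4. Improper Learning using Exact Oracles

We first describe which functions can occur as $V$.

**Theorem 4.1 (Value landscapes).** *There is $C$ such that the following hold for all $\gamma\in[1/2,1)$ and $n\ge1$.*

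*(a) For every instance there is $P\in\mathcal P_n$ with*
$$\|V-P\|_\infty+\|\nabla((V-P)\circ\sigma)\|_\infty\le(nH)^Ce^{-un}.$$

*(b) If $P\in\mathcal P_n$ and $\|P\|_\infty\le a_n:=(nH)^{-C}e^{-un}$, then some instance has $V=H/2+P$. This instance has at most $(nH)^C$ states, and only its rewards depend on $P$.*

The next theorem shows that almost all the scalars returned by the oracle can be put to use.

**Theorem 4.2 (Stable sampling).** *For every $\delta\in(0,1)$ there are $C,n_0$ with the following property. Let $n\ge n_0$ and let $U$ be a subspace of $\mathcal Q_n$. For the gradient oracle, assume that $f(0)=0$ for all $f\in U$. Then there is a set $X$ of interior points of $I$ such that*
$$|X|\le\frac{\dim U}{q}+\delta n^d,\qquad \|f\|_\infty\le n^C\max_{x\in X}|Df(x)|\quad\text{for all }f\in U.$$

> **Algorithm 1: Fit and Maximize.** Input: a degree $n$ and a tolerance $\eta$.
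>
> 1. Set $U=\mathcal P_n\circ\sigma$. For the gradient oracle, keep only the subspace vanishing at $0$.
> 2. Take $X$ from Theorem 4.2, with $\eta$ in place of $\delta$. Obtain $y_x=D(V\circ\sigma)(x)$ for all $x\in X$.
> 3. Choose $\hat f\in U$ minimizing $\max_{x\in X}|D\hat f(x)-y_x|$.
> 4. Return $\sigma(\hat x)$, where $\hat x$ maximizes $\hat f$ on $I$.

**Convergence guarantees.** The queries of Algorithm 1 do not depend on the instance, so they can all be made in parallel.

**Theorem 4.3 (Upper bound).** *For every $\delta\in(0,1)$ there is $C_0$ such that, for all $\gamma\in[1/2,1)$ and $0<\epsilon\le H^{-C_0}$, Algorithm 1 with suitable inputs returns an $\epsilon$-optimal mixture after at most $(1+\delta)\Lambda/q$ calls.*

**Technical challenges.** There are three.

1. Both parts of Theorem 4.1 must have the same exponent. We derive both from one identity involving the spectrum of the Bernstein–Durrmeyer operator.
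2. The usual Fekete argument exchanges one measurement at a time, whereas a gradient supplies $d$ measurements at once. We need a point where all of them are quantitatively new.
3. A nonzero polynomial is almost surely nonzero at a random point. An oracle that keeps answering "constant" therefore cannot defeat randomized algorithms. We hide a near-zero of a Gaussian polynomial map instead.

## 5. Lower Bounds for Improper Learning

**Theorem 5.1 (Lower bounds).** *For every $\delta\in(0,1)$ there is $C_0$ such that, for all $\gamma\in[1/2,1)$ and $0<\epsilon\le H^{-C_0}$,*
$$N^{\rm det}(\epsilon)\ge(1-\delta)\frac{\Lambda}{q},\qquad N^{\rm ran}(\epsilon)\ge\frac{\Lambda}{2\cdot4^d(d+1)(d+3)}.$$
*Both bounds hold even if only the rewards are unknown.*

Together with Theorem 4.3, this gives
$$N^{\rm det}(\epsilon)=\frac{1+o(1)}{q\,d!}\left(\frac{\log(1/\epsilon)}{\operatorname{arcosh}(1/\gamma)}\right)^{d},\qquad N^{\rm ran}(\epsilon)=\Theta\big(N^{\rm det}(\epsilon)\big),$$
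uniformly as $\log(1/\epsilon)/\log H\to\infty$.

**Remark 5.2.** An exploratory initial distribution does not help. Take an instance from Theorem 4.1(b) with $S$ states; its $\rho$ is uniform on a set of initial states. Add a disjoint copy with rewards $1-r$, so that the values of corresponding states sum to $H$. Then add $S$ duplicates of each original initial state. Under the uniform distribution on all states, the value is $H/2+wP$ for a fixed $w\in[1/3,1]$. The proof of Theorem 5.1 therefore also applies with uniform $\rho$.

The power of $H$ persists at coarse accuracy.

**Proposition 5.3.** *There is $c=c(M,\kappa)>0$ such that $qN^{\rm det}(\epsilon)+1\ge cH^{d/2}$ whenever $\epsilon<8^{-\kappa}H/4$.*

For $\epsilon\ge H^{-C_0}$, Theorem 4.3 and monotonicity give $N^{\rm det}(\epsilon)=O(H^{d/2}\log^dH)$. So in this range the complexity is determined up to a factor $\log^dH$.

## Appendix A. Preliminaries

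Markov's inequality gives $\|\partial_lf\|_\infty\le2n^2\|f\|_\infty$ for $f\in\mathcal Q_n$. Hence $|f|\ge\|f\|_\infty/2$ on a subcube of side $1/(4dn^2)$. The Jacobian of $\sigma$ is a product of powers of the $1-x_l$, so both the subcube and its image have measure at least $(n+2)^{-C}$. This yields
$$\|f\|_\infty\le(n+2)^C\|f\|_{L^2(I)},\qquad\|P\|_\infty\le(n+2)^C\|P\|_{L^2(\Pi)} \tag{2}$$
for $f\in\mathcal Q_n$ and $P\in\mathcal P_n$.

We use two further standard facts.

**Fekete selection.** Suppose a compact family of linear functionals spans the dual of a $w$-dimensional space. Choose $w$ members whose determinant has the largest absolute value. By Cramer's rule, every member is a combination of these with coefficients in $[-1,1]$.

**Łojasiewicz's inequality** (Bochnak et al., 1998, Corollary 2.6.7). Let $F,G$ be real polynomials on a closed cube, and suppose $G$ vanishes wherever $F$ does. Then $|G|^\nu\le C'|F|$ on the cube, for some constants $\nu,C'>0$.

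## Appendix B. Proof of Theorem 4.1

For $t\ge0$, let $\mathcal K_t=\{k\in\mathbb Z_+^M:\sum_m k_m=t\}$. For $g:\mathcal K_t\to\mathbb R$ and $p\in\Delta$, define
$$B_tg(p)=\mathbb E_{k\sim\mathrm{Mult}(t,p)}\,g(k).$$
Let $E_j\subset L^2(\Delta)$ consist of the polynomials of degree at most $j$ that are orthogonal to all polynomials of lower degree. The following lemma is due to Derriennic (1985). We include its short proof.

**Lemma B.1.** *On $E_j$, the operator $B_tB_t^*$ is multiplication by*
$$\lambda_{t,j}=\prod_{l=0}^{j-1}\frac{t-l}{t+M+l}.$$

*Proof.* $B_t^*f(k)$ is the mean of $f$ under the Dirichlet law with parameters $(k_m+1)_m$. Take $f=p^\alpha$ with $|\alpha|=j$. This mean is $\prod_m(k_m+1)_{\alpha_m}/(t+M)_j$, written with rising factorials.

By the formula for the factorial moments of the multinomial law, $B_t$ sends this function to $\lambda_{t,j}p^\alpha$ plus terms of lower degree. So $B_tB_t^*$ preserves the degree filtration and acts as $\lambda_{t,j}$ on its $j$th quotient. Being self-adjoint, it preserves $E_j$. ∎

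**Lemma B.2.** *For all $t,j\ge0$,*
$$\gamma^{2t}\lambda_{t,j}\le(2t+1)e^{-2uj}.$$
*For $t=t(j):=\lceil j/\tanh u\rceil$,*
$$\gamma^{2t}\lambda_{t,j}\ge\frac{2^{1-M}e^{-4}}{2t+1}\,e^{-2uj}.$$

*Proof.* We may assume $j\le t$, since $\lambda_{t,j}=0$ otherwise and $t(j)\ge j$. Put $\beta_{t,j}=\binom{2t}{t+j}/\binom{2t}{t}$. Then
$$\frac{\lambda_{t,j}}{\beta_{t,j}}=\prod_{a=1}^{M-1}\frac{t+a}{t+j+a}\in[2^{1-M},1].$$

Let $s=\gamma e^u/2=(1+\tanh u)/2$, so that $1-s=\gamma e^{-u}/2$. Let $w_{t,j}$ be the probability that $\mathrm{Bin}(2t,s)$ equals $t+j$. Direct substitution gives
$$\gamma^{2t}\beta_{t,j}=e^{-2uj}\,w_{t,j}\,\frac{4^t}{\binom{2t}{t}},\qquad 1\le\frac{4^t}{\binom{2t}{t}}\le2t+1. \tag{3}$$
The upper bound follows from $w_{t,j}\le1$.

For $t=t(j)$, the binomial has a mode at $\lfloor(2t+1)s\rfloor=t+j'$, where $j'\in\{j,j+1\}$ and $j'\le t$. Thus $w_{t,j'}\ge1/(2t+1)$. Apply (3) at $j'$, and use $\lambda_{t,j}\ge\lambda_{t,j'}$ and $u<2$. ∎

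For $\mathbf t,\mathbf j\in\mathbb Z_+^\kappa$, write
$$B_{\mathbf t}=\bigotimes_iB_{t_i},\qquad E_{\mathbf j}=\bigotimes_iE_{j_i},\qquad\lambda_{\mathbf t,\mathbf j}=\prod_i\lambda_{t_i,j_i},\qquad |\mathbf j|=\sum_i j_i.$$
The spaces $E_{\mathbf j}$ decompose $L^2(\Pi)$ orthogonally, and $\mathcal P_n=\bigoplus_{|\mathbf j|\le n}E_{\mathbf j}$.

**Proof of (a).** For each context $i$, draw in advance an i.i.d. list of controllers with law $\pi^i$. Successive visits to that context use successive entries of its list.

For $\mathbf t\ne0$, consider the event that the first $|\mathbf t|$ steps contain exactly $t_i$ visits to context $i$, for every $i$. Let $Y_{\mathbf t}$ be the reward at time $|\mathbf t|-1$ multiplied by the indicator of this event. Then $Y_{\mathbf t}$ is determined by the first $t_i$ entries of each list, together with independent randomness whose law does not involve $\pi$.

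Given their counts, these entries are uniformly ordered, whatever $\pi$ is. Hence $\mathbb EY_{\mathbf t}=B_{\mathbf t}g_{\mathbf t}(\pi)$ for a function $0\le g_{\mathbf t}\le1$ that does not depend on $\pi$. Therefore
$$V=\sum_{\mathbf t\ne0}\gamma^{|\mathbf t|-1}B_{\mathbf t}g_{\mathbf t}.$$

For a unit vector $f\in E_{\mathbf j}$, Lemma B.1 gives $|\langle B_{\mathbf t}g_{\mathbf t},f\rangle|\le\|B_{\mathbf t}^*f\|_2=\lambda_{\mathbf t,\mathbf j}^{1/2}$. So the component $V_{\mathbf j}$ of $V$ in $E_{\mathbf j}$ satisfies
$$\|V_{\mathbf j}\|_2\le2\prod_{i=1}^\kappa\sum_{t\ge0}\gamma^t\lambda_{t,j_i}^{1/2}.$$
Use Lemma B.2 for $t\le2Hj$, and $\lambda_{t,j}\le1$ for larger $t$. This gives
$$\sum_{t\ge0}\gamma^t\lambda_{t,j}^{1/2}\le(4Hj+1)^{3/2}e^{-uj}+He^{-2j}\le((j+1)H)^Ce^{-uj}.$$

By (2) and Markov's inequality, $V_{\mathbf j}\circ\sigma$ and its gradient are bounded by $((|\mathbf j|+1)H)^Ce^{-u|\mathbf j|}$. The expansion of $V\circ\sigma$ therefore converges in $C^1(I)$. Take $P=\sum_{|\mathbf j|\le n}V_{\mathbf j}$. Since $u\ge H^{-1/2}$, the remaining terms sum to at most $(nH)^Ce^{-un}$. ∎

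**Proof of (b).** Let $\mathcal J=\{\mathbf j:|\mathbf j|\le n\}$, and write $P=\sum_{\mathbf j\in\mathcal J}P_{\mathbf j}$ with $P_{\mathbf j}\in E_{\mathbf j}$. For each $\mathbf j$, set
$$t_i=t(j_i)\le n\sqrt H+1,\qquad g_{\mathbf j}=B_{\mathbf t}^*P_{\mathbf j}/\lambda_{\mathbf t,\mathbf j}.$$
Then $B_{\mathbf t}g_{\mathbf j}=P_{\mathbf j}$ and $\|g_{\mathbf j}\|_2\le\lambda_{\mathbf t,\mathbf j}^{-1/2}\|P\|_\infty$. The domain of $g_{\mathbf j}$ has at most $(nH)^C$ points. So Lemma B.2 gives
$$|\mathcal J|\,\gamma^{-|\mathbf t|}\|g_{\mathbf j}\|_\infty\le(nH)^Ce^{un}\|P\|_\infty.$$
This is at most $1/2$ if the constant in $a_n$ is large enough.

Build an MDP with action set $[M]$, in which $K_m$ always plays $m$. The initial state selects a branch $\mathbf j\in\mathcal J$ uniformly. That branch spends $t_1$ steps in context 1, then $t_2$ steps in context 2, and so on. The state records $\mathbf j$ and the action counts $\mathbf k$ in each context.

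At time $|\mathbf t|$ the branch pays
$$\tfrac12+|\mathcal J|\gamma^{-|\mathbf t|}g_{\mathbf j}(\mathbf k)\in[0,1]$$
and moves to an absorbing state. Every other reward is $1/2$. There are at most $(nH)^C$ states, and the value is $H/2+\sum_{\mathbf j}P_{\mathbf j}$. ∎

## Appendix C. Proof of Theorem 4.2

Throughout this appendix, $n$ is large in terms of $d$ and $\delta$.

**Lemma C.1 (An informative point).** *There is $A=A(d,\delta)$ with the following property. Every subspace $W\subset\mathcal Q_n$ with $\dim W\ge\delta n^d$ contains $L^2$-orthonormal $f_1,\dots,f_q$ such that, for some $x\in I$,*
$$|\det(Df_1(x),\dots,Df_q(x))|\ge n^{-A}.$$

*Proof.* Fix an integer $m$ so large that $r:=(dm+1)^{d-1}$ satisfies $r(2/m)^d<\delta$. Put $k=\lceil(n+1)/m\rceil\le2n/m$.

Let $\omega$ be the Chebyshev polynomial of degree $k$ on $[0,1]$. Let $Y\subset I$ be the product grid of its zeros, so that $|Y|=k^d$. Write $T_yf$ for the vector of Taylor coefficients of $f$ at $y$ of total degree at most $dm$.

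*Step 1: a point with many independent Taylor polynomials.* We first show that
$$\|f\|_\infty\le n^{C_1}\max_{y\in Y}|T_yf|\qquad(f\in\mathcal Q_n). \tag{4}$$
In one variable, write $f=\sum_{a<m}g_a\omega^a$ with $\deg g_a<k$. At a zero $y$ of $\omega$ we have $|\omega'(y)|\ge1$ and
$$f^{(a)}(y)=a!\,\omega'(y)^ag_a(y)+\Big(\sum_{b<a}g_b\omega^b\Big)^{(a)}(y).$$
The Lagrange polynomials $\omega(x)/(\omega'(y)(x-y))$ are bounded by $2k^2$. Induction on $a$, with Markov's inequality, now gives $\|g_a\|_\infty\le n^C\max_{y,\,b<m}|f^{(b)}(y)|$. Applying this in one variable at a time proves (4).

Suppose that each restriction $T_y|_W$ has at most $r$ singular values above $n^{-C_1}/2$. Since $rk^d<\dim W$, some nonzero $f\in W$ satisfies $|T_yf|\le n^{-C_1}\|f\|_2/2$ for all $y\in Y$. This contradicts (4).

Hence there are $y\in Y$ and orthonormal $f_0,\dots,f_r\in W$ such that the vectors $T_yf_i$ are orthogonal and have length at least $n^{-C_1}/2$. Their Gram determinant is at least $n^{-C}$.

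*Step 2: a qualitative statement.* For a $q$-element set $S\subset\{0,\dots,r\}$, put $\Omega_S=\det(Df_i)_{i\in S}$. We claim the following for arbitrary polynomials $f_0,\dots,f_r$:

> If the $T_yf_i$ are linearly independent, then some $\Omega_S$ has a nonzero Taylor coefficient at $y$ of degree at most $qdm$.

We use the lowest-monomial argument for Wronskians (cf. Bostan and Dumas, 2010). Put $z=x-y$ and use the graded lexicographic order. An invertible linear change of the $f_i$ preserves the span of the $\Omega_S$. So we may assume that the $f_i$ have distinct lowest terms $z^{\alpha_i}$, with $|\alpha_i|\le dm$.

An affine hyperplane contains at most $r$ points of $\{0,\dots,dm\}^d$. Hence the $r+1$ exponents $\alpha_i$ affinely span $\mathbb R^d$. Let $v(\alpha)$ be $1$, $\alpha$ or $(1,\alpha)$ for the value, gradient or joint oracle respectively. We can then choose $S$ so that $(v(\alpha_i))_{i\in S}$ is a basis of $\mathbb R^q$.

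In $\Omega_S$, multiply each row containing a derivative $\partial_l$ by $z_l$. The column of $f_i=\sum_\alpha c_{i\alpha}z^\alpha$ becomes $\sum_\alpha c_{i\alpha}v(\alpha)z^\alpha$. In the new determinant, the coefficient of $z^{\sum_{i\in S}\alpha_i}$ is $\det(v(\alpha_i))_{i\in S}\ne0$. This proves the claim.

*Step 3: making it quantitative.* Let $\mathbf a$ be the array of Taylor coefficients of $f_0,\dots,f_r$ at $y$, up to degree $qdm+1$. Let $G(\mathbf a)$ be the Gram determinant of the $T_yf_i$. Let $F(\mathbf a)$ be the sum of squares of the Taylor coefficients of all the $\Omega_S$, up to degree $qdm$.

Both $F$ and $G$ are homogeneous polynomials in $\mathbf a$, and neither depends on $n$ or $y$. By Step 2, $F=0$ implies $G=0$. Łojasiewicz's inequality gives $|G|^\nu\le C'F$ whenever $\|\mathbf a\|_\infty\le1$.

For the functions of Step 1, inequality (2) and Markov's inequality give $\|\mathbf a\|_\infty\le n^C$, while $G(\mathbf a)\ge n^{-C}$. Rescaling $\mathbf a$ shows that $F(\mathbf a)\ge n^{-C}$.

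So some $\Omega_S\in\mathcal Q_{qn}$ has a derivative of bounded order whose absolute value at $y$ is at least $n^{-C}$. Markov's inequality then gives $\|\Omega_S\|_\infty\ge n^{-A}$. ∎

**Proof of Theorem 4.2.** Let $R=\dim U\ge1$, and note that $R\le2n^d$. Give $U$ the $L^2$ inner product, and define $J_x:U\to\mathbb R^q$ by $J_xf=Df(x)$. By (2) and Markov's inequality, $\|J_x\|\le n^C$.

We choose most of the points so as to increase a determinant, as in sequential D-optimal design (Wynn, 1970). Put $\tau=n^{-E}$, where $E$ is a large constant fixed below. Start with $\Gamma=\tau\,\mathrm{Id}$ and repeat the following.

- Let $W$ be the span of the eigenvectors of $\Gamma$ with eigenvalue at most $2\tau$.
- If $\dim W<\delta n^d$, stop.
- Otherwise take $x$ from Lemma C.1, append it to a list $X_1$, and add $J_x^*J_x$ to $\Gamma$.

With $f_1,\dots,f_q$ as in that lemma,
$$J_x\Gamma^{-1}J_x^*\succeq(2\tau)^{-1}\sum_i(J_xf_i)(J_xf_i)^\top.$$
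So each addition multiplies $\det\Gamma$ by
$$\det(\mathrm{Id}+J_x\Gamma^{-1}J_x^*)\ge(2\tau)^{-q}n^{-2A}\ge n^{qE-2A-q}.$$

After $N\le3R$ additions we have $\|\Gamma\|\le n^B$, where $B$ does not depend on $E$. Comparing determinants gives
$$N(qE-2A-q)\le R(E+B).$$
Fix $E$ so large that this forces $N\le(1+\delta)R/q$. This bound is less than $3R$, so the process stops with $|X_1|\le(1+\delta)R/q$.

Consider the final space $W$. Every $f\in U$ satisfies
$$\|f\|_\infty\le d\max_I|Df|, \tag{5}$$
where we use $f(0)=0$ for the gradient oracle. Hence the coordinates of the maps $J_x$ span $W^*$. Fekete selection gives a set $X_2$ of fewer than $\delta n^d$ points such that
$$\max_I|Dg|\le n^C\max_{X_2}|Dg|\qquad(g\in W). \tag{6}$$

Let $X=X_1\cup X_2$, and suppose $f\in U$ has $\max_X|Df|\le1$. Write $f=g+h$ with $g\in W$ and $h\perp W$. Then
$$\tau\|h\|_2^2\le\langle(\Gamma-\tau\,\mathrm{Id})f,f\rangle=\sum_{x\in X_1}|Df(x)|^2\le2R.$$
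It follows that $\max_I|Dh|\le n^C$. Now (6) gives $\max_I|Dg|\le n^C$, and (5) gives $\|f\|_\infty\le n^C$.

We have $|X|\le R/q+3\delta n^d$, so we replace $\delta$ by $\delta/3$. Finally, $J_x$ is continuous in $x$. A small enough perturbation therefore moves all the points into the interior, at the cost of a factor $2$ in the estimate. ∎

## Appendix D. Proofs of the Query Bounds

In this appendix $o(1)$ refers to $C_0\to\infty$, uniformly over $\gamma$ and $\epsilon\le H^{-C_0}$. Every degree $n$ used below lies between $L/(5u)$ and $3L/u$. By (1) and $L\ge C_0\log H$, such degrees tend to infinity and satisfy
$$(nH)^C=\epsilon^{-o(1)},\qquad\dim\mathcal P_n=(1+o(1))\,n^d/d!. \tag{7}$$

### D.1 Proof of Theorem 4.3

Fix $\eta>0$ small in terms of $d$ and $\delta$, and take $n=\lceil(1+\eta)L/u\rceil$. By (7), the number of calls is at most
$$\frac{\dim\mathcal P_n}{q}+\eta n^d\le(1+\delta)\frac\Lambda q.$$

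Let $P$ come from Theorem 4.1(a), and let $e_n=(nH)^Ce^{-un}$ be its error bound. Put $f^*=P\circ\sigma$. For the gradient oracle, subtract its value at $0$, so that $f^*\in U$ in every case.

The function $f^*$ fits the replies within $e_n$, and hence so does $\hat f$. Theorem 4.2 gives $\|\hat f-f^*\|_\infty\le2n^Ce_n$. So $V\circ\sigma-\hat f$ is within $3n^Ce_n$ of a constant. The returned mixture loses at most
$$6n^Ce_n\le\epsilon^{1+\eta-o(1)}\le\epsilon.\qquad∎$$

### D.2 Proof of Theorem 5.1 for deterministic algorithms

We use a resisting oracle in the sense of Nemirovski and Yudin (1983). Take $n=\lfloor(1-\eta)L/u\rfloor$ with $\eta>0$ small. By (7), $a_n>\epsilon$.

Run an algorithm that makes at most $N$ calls on the instance of Theorem 4.1(b) with $P=0$. Let $\hat\pi$ be its output.

Suppose $qN+1<\dim\mathcal P_n$. Then some nonzero $P\in\mathcal P_n$ satisfies $D(P\circ\sigma)=0$ at every queried point, and also $P(\hat\pi)=0$. Choose its sign and scale so that $\max P=\|P\|_\infty=a_n$.

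On the instance with $V=H/2+P$, the algorithm receives the same replies. It returns $\hat\pi$ and loses $a_n>\epsilon$. A correct algorithm therefore has
$$N\ge(\dim\mathcal P_n-1)/q\ge(1-\delta)\Lambda/q.\qquad∎$$

### D.3 Proof of Theorem 5.1 for randomized algorithms

Gaussian priors are a standard tool against adaptive linear measurements (Heinrich, 1992). We apply one to a polynomial map whose squared norm is the loss.

*The random instance.* Take $n=\lfloor L/(4u)\rfloor$ and $R=\dim\mathcal P_n=(1+o(1))4^{-d}\Lambda$. Fekete selection gives points $\xi_1,\dots,\xi_R\in I$ and a Lagrange basis $\phi_1,\dots,\phi_R$ of $\mathcal P_n\circ\sigma$ at these points, with $|\phi_j|\le1$. The space contains the constants, so $\sum_j\phi_j=1$.

Let $z_1,\dots,z_R$ be independent standard Gaussian vectors in $\mathbb R^{d+1}$. Put
$$\Phi(x)=\sum_j\phi_j(x)z_j,\qquad V(\sigma(x))=\frac H2-b\,|\Phi(x)|^2,\qquad b=\frac{a_{2n}}{(nR)^2}.$$
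The event $\mathcal B=\{\max_j|z_j|\le n\}$ has probability $1-o(1)$. On $\mathcal B$, Theorem 4.1(b) realizes $V$ as a value function. By (7), $b\ge\epsilon^{1/2+o(1)}$.

Take a correct algorithm that makes at most $N$ calls. Extend it arbitrarily, within that budget, to replies that come from no instance. Write its output as $\sigma(\hat x)$. Let $\zeta=n^{-C_2}$ for a large constant $C_2$, and let
$$\mathcal A=\{|\Phi(\hat x)|>2\zeta\}.$$

*Typically $\Phi$ has no near-zero.* On $\mathcal B$, the map $\Phi$ is $n^C$-Lipschitz. If $\min_I|\Phi|\le2\zeta$, then $|\Phi|\le3\zeta$ somewhere on a fixed grid of at most $(n^C/\zeta)^d$ points.

Each $\Phi(x)$ is an isotropic Gaussian vector with coordinate variance $\sum_j\phi_j(x)^2\ge1/R$. A union bound gives probability at most
$$(n^C/\zeta)^d\,(6\zeta\sqrt R)^{d+1},$$
which is $o(1)$ once $C_2$ is large enough. Hence $\mathbb P(\mathcal A)=1-o(1)$.

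*A planted near-zero forces the algorithm to find one.* Let $\mathbb P_j$ be $\mathbb P$ conditioned on $|z_j|\le\zeta$. We still have $\mathbb P_j(\mathcal B)=1-o(1)$. Since $\Phi(\xi_j)=z_j$ and $\epsilon\le b\zeta^2$, an $\epsilon$-optimal output satisfies $|\Phi(\hat x)|^2\le2\zeta^2$. Thus
$$\mathbb P_j(\mathcal A)\le\tfrac13+o(1)\qquad\text{for every }j. \tag{8}$$

*Few calls cannot detect the planting.* Let $\mathcal F$ be generated by the algorithm's random seed, by $\Phi$ and its $d$ partial derivatives at each query, and by $\Phi(\hat x)$. These data determine all the replies, and $\mathcal A\in\mathcal F$.

Apart from the seed, they consist of at most $N'=(d+1)N+1$ measurements $\sum_jc_jz_j$. Each vector $c\in\mathbb R^R$ is chosen from the seed and the earlier measurements. Let $\mathsf P$ be the orthogonal projection onto the span of these vectors, and put $\ell_j=\mathsf P_{jj}$. Then $\sum_j\ell_j\le N'$.

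Apply Gaussian conditioning one measurement at a time. Given $\mathcal F$, the $d+1$ columns of the matrix with rows $z_j$ are independent Gaussian vectors with covariance $\mathrm{Id}-\mathsf P$. In particular,
$$z_j\mid\mathcal F\sim\mathcal N\big(\mu_j,(1-\ell_j)\mathrm{Id}\big).$$
Since $\mathbb E|z_j|^2=d+1$, we get $\mathbb E|\mu_j|^2=(d+1)\,\mathbb E\ell_j$.

For $Z\sim\mathcal N(0,s^2\mathrm{Id})$, the symmetry of the ball and $\cosh\ge1$ give
$$\mathbb P(|Z+\mu|\le\zeta)\ge e^{-|\mu|^2/(2s^2)}\,\mathbb P(|Z|\le\zeta).$$
Also, reducing the variance increases the mass of a centred ball. So when $\ell_j\le1/2$,
$$\frac{\mathbb P(|z_j|\le\zeta\mid\mathcal F)}{\mathbb P(|z_j|\le\zeta)}\ge e^{-|\mu_j|^2}.$$
In every case this ratio is therefore at least $1-|\mu_j|^2-2\ell_j$. The ratio is the density of $\mathbb P_j$ with respect to $\mathbb P$ on $\mathcal F$. Hence
$$\mathbb P_j(\mathcal A)\ge\mathbb P(\mathcal A)-(d+3)\,\mathbb E\ell_j.$$

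Choose $j$ with $\mathbb E\ell_j\le N'/R$. Comparison with (8) gives
$$(d+3)\big((d+1)N+1\big)\ge\big(\tfrac23-o(1)\big)R,$$
which implies the stated bound. ∎

### D.4 Proof of Proposition 5.3

Use a single counting branch as in Appendix B, with $t=\lceil H\rceil$ steps in each context. Make the final count state $\mathbf k$ absorbing, with reward $(1+g(\mathbf k))/2$, where $|g|\le1$. Then
$$V=\frac H2+\frac H2\gamma^{\kappa t}B_{\mathbf t}g,\qquad\gamma^{\kappa t}\ge8^{-\kappa}.$$

Choose $R\ge cH^{d/2}$ mixtures $\pi_1,\dots,\pi_R$ at pairwise Euclidean distances greater than $4\sqrt{\kappa/t}$. The sets
$$S_j=\{\mathbf k:|\mathbf k/t-\pi_j|\le2\sqrt{\kappa/t}\}$$
are disjoint. Under $\pi_j$ we have $\mathbb E|\mathbf k/t-\pi_j|^2\le\kappa/t$, so $S_j$ has probability at least $3/4$.

Run the algorithm with $g=0$. If $qN+1<R$, some nonzero $g=\sum_jw_j\mathbf 1_{S_j}$ changes neither the replies nor the value of the output. Normalize it so that $w_{j^*}=\max_j|w_j|=1$. Then $B_{\mathbf t}g(\pi_{j^*})\ge\frac34-\frac14$, so the output loses at least $8^{-\kappa}H/4>\epsilon$. ∎

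## Appendix E. Discussion

At high accuracy, finding the best mixture deterministically is asymptotically as expensive as reconstructing the whole value function. Adaptivity does not improve the leading term, and one gradient is worth $d$ value evaluations.

The results count oracle calls and make no claim about running time. They hold for fixed $M$ and $\kappa$, and we have not made the threshold $C_0$ explicit. The leading constant for randomized algorithms remains open, as does the factor $\log^dH$ at coarse accuracy.
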